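# Sharp Hölder Exponents for Generic Karush–Kuhn–Tucker Systems with Nonunique Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far solutions of a generic smooth $s$-parameter family of Karush–Kuhn–Tucker systems can move when the parameter leaves an arbitrary base value. Genericity refers to perturbations of all data, constraints included; no constraint qualification or second-order condition is assumed. For every $s$ and every rank of the constraints that stay active, we prove upper Hölder estimates with explicit exponents, both for bounded and for arbitrary multipliers. The exponents are never below $1/(s+1)$. When all active constraints stay active, every exponent below one is attained on a nonempty open set of families.

In particular, suppose that the base multiplier is strictly complementary, the multiplier set has dimension $r\ge1$, and the null space of the active constraint Jacobian has dimension $d>r$. With $e=s-r(d+1)$, the sharp generic exponent is $1/(e+2)$ for variational inequalities, but $1/\max\{e+1,\ e/2+2\}$ for optimization problems.

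**Key words:** Karush–Kuhn–Tucker system, sensitivity, Hölder stability, error bound, critical multipliers, generic families.

**AMS subject classifications.** 90C31, 90C33, 14P10

## 1 Introduction

We study the parametric *Karush–Kuhn–Tucker* (KKT) *system*

$$
\begin{array}{l}
\Phi(\sigma,x)+F_x(\sigma,x)^{\rm T}\lambda+G_x(\sigma,x)^{\rm T}\mu=0,\quad F(\sigma,x)=0,\\
\mu\ge0,\quad G(\sigma,x)\le0,\quad \langle\mu,G(\sigma,x)\rangle=0 .
\end{array}\tag{1.1}
$$

Here $\sigma\in\mathbf R^s$ is the parameter, $(x,\lambda,\mu)\in\mathbf R^n\times\mathbf R^l\times\mathbf R^m$ is the unknown, and the data are of class $C^\infty$. We distinguish the *variational class*, where $\Phi$ is arbitrary, from the *optimization class*, where $\Phi=\nabla_xf$. A property is *generic* if it holds on an open dense set of triples $(\Phi,F,G)$, respectively $(f,F,G)$, in the Whitney $C^\infty$ topology.

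Let $(\bar x,\bar\lambda,\bar\mu)$ solve (1.1) for $\sigma=\bar\sigma$, and let $\mathcal M$ be the set of multipliers associated with $\bar x$. Put

$$A=\{i\mid G_i(\bar\sigma,\bar x)=0\},\qquad A_+=\{i\mid\bar\mu_i>0\}.$$

The multiplier is *strictly complementary* if $A_+=A$. We look for numbers $\nu$ such that nearby solutions satisfy

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\|\sigma-\bar\sigma\|^{1/\nu}).\tag{1.2}$$

Under canonical perturbations, (1.2) holds with $\nu=1$ exactly when the multiplier is noncritical [6, 7]. Izmailov [6] showed that a strictly complementary nonunique multiplier can survive typical perturbations only if it is critical. He asked what quantitative stability such multipliers should be expected to have, and gave sufficient conditions for $\nu=2$. Further square-root results appear in [3, 8], again under nondegeneracy conditions at the base point. For polynomial data there are explicit Hölder error bounds, whose exponents deteriorate with the degree and the dimension [11].

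The generic situation is well understood for $s=0$ [12] and for $s=1$, where five types of critical points occur [9]. For large $s$, singularities have moduli and no such finite classification is available; see [5] for the topological structure of stationary sets. To our knowledge, the sharp generic exponents have not been published for general $s$.

Our main message is that *in a generic family, the worst exponent at a strictly complementary multiplier is an explicit function of the number of parameters and of the size and rank of the active constraint Jacobian*. When multipliers are nonunique, this function is different for the two classes.

As in [6], we decompose the solution set into branches. Let $\bar x$ be any feasible point for $\bar\sigma$, possibly without multipliers, and let $I\subset A$. Put $H=(F,G_I)$ and $p=l+|I|$. For $Y=(y_0,y)\in\mathbf R\times\mathbf R^p$ define

$$\Psi(\sigma,x,Y)=y_0\Phi(\sigma,x)+H_x(\sigma,x)^{\rm T}y,\qquad K=(\Psi,H).$$

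A solution of (1.1) with active set $I$ gives a zero of $K$ with $y_0=1$. Normalizing $Y$ to unit length instead allows us to treat unbounded multipliers. Set

$$r=p-\operatorname{rank}H_x(\bar\sigma,\bar x),\qquad d=n-\operatorname{rank}H_x(\bar\sigma,\bar x).$$

Call $I$ *consistent* if $\Phi(\bar\sigma,\bar x)\in\operatorname{im}H_x(\bar\sigma,\bar x)^{\rm T}$, and *relevant* if it is consistent or $r\ge1$. Only relevant sets can be active sets of solutions accumulating at $(\bar\sigma,\bar x)$. If the multipliers stay bounded, only consistent sets can. The number of *spare parameters* is

$$
e=\begin{cases}s-|A\setminus I|-r(d+1)&\text{if $I$ is consistent,}\\ s-|A\setminus I|-r(d+1)+d&\text{otherwise.}\end{cases}\tag{1.3}
$$

Table 1 defines $\nu$ for consistent $I$, and $\nu^\infty$ for relevant $I$. The former will serve for bounded multipliers, and the latter for arbitrary ones. When $e\ge0$, all entries are at most $s+1$.

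**Table 1.**

| Type | $\nu$, optimization class | $\nu$, variational class | $\nu^\infty$, both classes |
|---|---|---|---|
| $d=0$ | $1$ | $1$ | $1$ |
| $r=0<d$ | $e+1$ | $e+1$ | $e+1$ |
| $0<r<d$ | $\max\{e+1,\ e/2+2\}$ | $e+2$ | $e+2$ |
| $0<d\le r$ | $2+\lfloor e/(r-d+2)\rfloor$ | $2+\lfloor e/(r-d+2)\rfloor$ | $2+\lfloor e/(r-d+1)\rfloor$ |

Section 2 bounds the codimension of the set of data violating a given Hölder error bound. Section 3 deduces that the exponents of Table 1 are valid at every point of a generic family. Section 4 proves that they are sharp for $I=A$, $d\ge1$ and $s\ge1$.

Two ingredients are classical: testing Łojasiewicz inequalities along arcs [10], and excluding degeneracies through their codimension in jet spaces [4, 13]. We do not classify singularities. Instead, we vary an offending arc together with the data, and count the linear conditions that this imposes on the variation of the data.

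## 2 Codimension Estimates

In this section there is no parameter, and $\bar x=0$. Fix an integer $q\ge1$, a vector $\varphi\in\mathbf R^n$ and a $p\times n$ matrix $B$. Let $\mathcal P$ be the affine space of polynomial pairs $(\Phi,H)$ such that

$$\deg\Phi\le q,\quad \deg H\le q+1,\quad \Phi(0)=\varphi,\quad H(0)=0,\quad H_x(0)=B.$$

In the optimization class we also require $\Phi=\nabla f$, with $f(0)=0$. The direction space of $\mathcal P$ is $V=V_2\oplus\dots\oplus V_{q+1}$, where $V_i$ consists of the pairs $\delta=(\delta\Phi,\delta H)$ homogeneous of degrees $i-1$ and $i$, respectively.

For rational $\kappa\in[1,q]$, let $E_\kappa\subset\mathcal P$ consist of the pairs for which

$$\|K(x^j,Y^j)\|=o(\|x^j\|^\kappa)$$

for some sequence $x^j\to0$, $x^j\ne0$, and some bounded sequence $Y^j=(1,y^j)$. Define $E_\kappa^\infty$ in the same way, but with arbitrary unit vectors $Y^j$. These sets are semialgebraic by the Tarski–Seidenberg theorem.

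We use the standard properties of semialgebraic dimension, the curve selection lemma, and the existence of piecewise $C^1$ semialgebraic selections [1, 2]. We also need the following fact.

**Lemma 2.1** *Let $M(t)$ be an $m_1\times m_2$ matrix of formal power series, and let $N\ge1$. Suppose that $Mv=O(t^N)$ for $g$ vectors $v(t)$ whose values at $0$ are linearly independent. Then $w^{\rm T}M=O(t^N)$ for at least $m_1-m_2+g$ vectors $w(t)$ whose values at $0$ are linearly independent.*

**Proof.** By the Smith normal form, we may assume that $M$ is diagonal. If $h$ diagonal entries are not $O(t^N)$, then every $v(0)$ vanishes in the corresponding positions, so $h\le m_2-g$. The other $m_1-h$ coordinate vectors serve as $w$. ■

**Theorem 2.1** *Let $k$ be an integer, $1\le k\le q$. The following bounds hold for codimensions in $\mathcal P$.*

*(i) $\operatorname{codim}E_k\ge(k-1)\max\{1,\ p-n+2\}$.*

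*(ii) $\operatorname{codim}E^\infty_k\ge(k-1)\max\{1,\ p-n+1\}$.*

*(iii) If $\operatorname{rank}B=p$, then $E_k^\infty=E_k$ and $\operatorname{codim}E_k\ge k$.*

*(iv) In the optimization class, for any $B$, $\operatorname{codim}E_k\ge k$ if $k\ge3$, and $\operatorname{codim}E_{5/2}\ge2$ if $q\ge3$.*

**Proof.** *Arcs and their variations.* Let $\kappa$ be the exponent in question, and take a pair in $E_\kappa$ or $E_\kappa^\infty$. Apply curve selection to the set of $(x,Y,\varepsilon)$ with $x\ne0$ and $\|K(x,Y)\|\le\varepsilon\|x\|^\kappa$, at a limit point $(0,Y(0),0)$ with $Y(0)\neq0$. We obtain an analytic arc such that

$$x(t)=t^a\xi+O(t^{a+1}),\qquad K(x(t),Y(t))=O(t^N),\qquad N=\lfloor\kappa a\rfloor+1,\tag{2.1}$$

where $a\ge1$ and $\xi\ne0$. Divide $Y$ by one of its components, so that either $y_0\equiv1$, or $y_0(0)=0$ and another component is identically $1$. For $E_\kappa$ only the first alternative is needed. Truncating, we may assume that the arc is polynomial of degree less than $N$.

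The *type* of an arc consists of the index of the normalized component and the integers

$$a,\qquad b=\min\{N,\operatorname{ord}y_0\},\qquad c=\min\{a,\operatorname{ord}(y-y(0))\}.$$

There are countably many types, so it suffices to prove the bounds for the semialgebraic set of pairs admitting an arc of one fixed type. This set contains a $C^1$ manifold $S$ of the same dimension on which the coefficients of the arc can be chosen as $C^1$ functions.

Fix a point of $S$, with tangent space $T\subset V$. For $\delta\in T$, let $(\delta x(t),\delta Y(t))$ be the derivative of the chosen arc in the direction $\delta$. Differentiating the coefficients in (2.1) along $S$ gives

$$\delta K+K_x\,\delta x+K_Y\,\delta Y=O(t^N),\qquad \delta x=O(t^a).\tag{2.2}$$

Here $\delta K=(\delta\Psi,\delta H)$, with $\delta\Psi=y_0\,\delta\Phi+\delta H_x^{\rm T}y$. All functions are evaluated on the arc, and derivatives in $Y$ refer to its $p$ free components.

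We must estimate $\operatorname{codim}T$ from below. A dot will denote $d/dt$, and $u$ will denote a linear form with $u(\xi)=1$. Thus $u^i$ has order $ia$ on the arc.

*Proof of (i).* Consider the square matrix

$$M=\begin{pmatrix}t^{2a}\Psi_x&t^a\Psi_Y\\ t^aH_x&0\end{pmatrix}.$$

Differentiating (2.1) in $t$ shows that $Mv=O(t^N)$ for $v=(t^{1-a}\dot x,\ t\dot Y)$, and $v(0)=(a\xi,0)\ne0$. Whenever $w=(\omega,\zeta)$ satisfies $w^{\rm T}M=O(t^N)$, relation (2.2) implies

$$\Theta_w(\delta):=t^a\langle\omega,\delta\Psi\rangle+\langle\zeta,\delta H\rangle=O(t^N)\qquad\forall\,\delta\in T.\tag{2.3}$$

On the other hand, for $\delta\in V_i$ we have $\Theta_w(\delta)=t^{ia}\theta_{w,i}(\delta)+O(t^{ia+1})$, where

$$\theta_{w,i}(\delta)=\langle\omega(0),\delta\Psi(\xi,Y(0))\rangle+\langle\zeta(0),\delta H(\xi)\rangle .$$

Suppose that we have $\gamma$ such vectors $w$ whose functionals $\theta_{w,i}$ are linearly independent for each $i=2,\dots,k$. Then

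$$\operatorname{codim}T\ge(k-1)\gamma.\tag{2.4}$$

Indeed, choose $\gamma$-dimensional subspaces $U_i\subset V_i$ on which these functionals have only the trivial common zero. A nonzero element of $U_2\oplus\dots\oplus U_k$ violates (2.3), since its lowest nonzero component produces a term of order $ia\le ka<N$.

If $p\ge n$, Lemma 2.1 applied to $t^aH_x$ gives $p-n+1$ vectors $\zeta^j$, independent at $0$, such that

$$t^aH_x^{\rm T}\zeta^j=O(t^N).\tag{2.5}$$

Now let $y_0\equiv1$. Then $\Psi_Y=H_x^{\rm T}$, so $M(0,\zeta^j)=O(t^N)$, and these vectors together with $v$ are independent at $0$. Thus, for any $p$ and $n$, Lemma 2.1 provides $\gamma=\max\{1,p-n+2\}$ vectors $w$ independent at $0$.

The map $\delta\mapsto(\delta\Psi(\xi,Y(0)),\delta H(\xi))$ from $V_i$ to $\mathbf R^n\times\mathbf R^p$ is onto in both classes, because the gradient at $\xi$ of a form of degree $i$ can be prescribed arbitrarily. Hence the functionals $\theta_{w,i}$ are independent, and (2.4) proves (i).

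*Proof of (ii).* If $p\ge n$, apply (2.4) to the vectors $w=(0,\zeta^j)$ from (2.5). Let $p<n$. Arcs with $y_0\equiv1$ have been treated above, so assume that $y_0(0)=0$, and hence $y(0)\ne0$.

Lemma 2.1 gives one vector $w$ with $w(0)\ne0$. If $\theta_{w,i}\ne0$ for all $i=2,\dots,k$, we are done by (2.4). Suppose that $\theta_{w,j}=0$ for some $j\in\{2,\dots,k\}$. Test this identity on $\delta H=y(0)u^{j-1}\tilde u$, where $\tilde u$ is any linear form vanishing at $\xi$, and then on $\delta H=hu^j$, $h\in\mathbf R^p$. After scaling $w$, we find that

$$\omega(0)=\xi,\qquad \zeta(0)=-j\,y(0).$$

Consequently,

$$\operatorname{ord}\Theta_w(0,\ y(0)u^i)=ia\qquad(2\le i\le k,\ i\ne j).\tag{2.6}$$

This yields $k-2$ conditions, and we need one more.

Suppose first that $b+2a\le ja$. Then $b=\operatorname{ord}y_0$, and $\Theta_w(\nabla u^i,0)$ has order $b+ia$. If $a$ divides $b$, the choice $i=j-b/a\ge2$ supplies the missing order $ja$. Otherwise, $i=2$ supplies an order below $N$ that is not a multiple of $a$. In either case $\Theta_w$ has rank at least $k-1$ modulo $t^N$, and (2.3) gives the result.

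Suppose now that $b+2a>ja$, and put $N'=\min\{N,b+2a\}>ja$. At every point of $S$,

$$y_0\langle\Phi,\dot x\rangle=\langle\Psi,\dot x\rangle-\Big\langle y,\frac{d}{dt}H(x(t))\Big\rangle=O(t^{N-1}).$$

Since $\Phi=\varphi+O(t^a)$, it follows that $\langle\varphi,x(t)\rangle=O(t^{N'-b})$ throughout $S$; this is trivial if $b=N$. As $\varphi$ is fixed, $\langle\varphi,\delta x\rangle=O(t^{N'-b})$ as well. Multiplying the second block of (2.2) by $y$, we obtain

$$\langle y,\delta H\rangle=y_0\langle\Phi,\delta x\rangle+O(t^N)=O(t^{N'})\qquad\forall\,\delta\in T.\tag{2.7}$$

If $T$ contained a nonzero pair $(0,\ y(0)\sum_{i=2}^k\alpha_iu^i)$, the least $i$ with $\alpha_i\ne0$ would equal $j$ by (2.3) and (2.6), and would exceed $j$ by (2.7). Thus $\operatorname{codim}T\ge k-1$.

*Proof of (iii).* Since $B^{\rm T}$ is injective, $K(0,Y)=0$ with $Y\ne0$ forces $y_0\ne0$. Hence $E_k^\infty=E_k$, and we take $y_0\equiv1$.

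By (2.1), $\varphi+B^{\rm T}y(t)=O(t^a)$. Therefore $y(0)$ is constant on $S$, $y-y(0)=O(t^a)$, and $\delta y=O(t^a)$. The Jacobian $D=(K_x,K_y)$ annihilates $t^{1-a}(\dot x,\dot y)$ modulo $t^{N-a}$. Lemma 2.1 gives $w=(\omega,\zeta)$ with $w(0)\ne0$ and $w^{\rm T}D=O(t^{N-a})$. Moreover $\omega(0)\ne0$, for otherwise $B^{\rm T}\zeta(0)=0$.

Now (2.2) implies $\langle w,\delta K\rangle=O(t^N)$ on $T$. Choose $u$ so that also $u(\omega(0))\ne0$. For $\delta=(\nabla u^i,0)$, $i=2,\dots,k+1$, the series $\langle w,\delta K\rangle$ have orders $a,2a,\dots,ka$. Hence $\operatorname{codim}T\ge k$.

*Proof of (iv).* Here $y_0\equiv1$, and either $\kappa=k\ge3$, or $\kappa=5/2$ and we set $k=2$. In both cases $ka<N\le(k+1)a$. Suppose, contrary to the assertion, that $\operatorname{codim}T\le k-1$.

The Lagrangian $L=f+\langle y,H\rangle$ vanishes on the arc at $t=0$, and its derivative in $t$ is $\langle\Psi,\dot x\rangle+\langle H,\dot y\rangle$. Hence $L(x(t),y(t))=O(t^{N+c})$ throughout $S$. Differentiating along $S$, and writing $\delta L=\delta f+\langle y,\delta H\rangle$, we get

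$$\delta L+\langle\delta y(0),H\rangle=O(t^{N+c})\qquad\forall\,\delta\in T.\tag{2.8}$$

In particular, $T$ lies in the kernel of the linear map $\Lambda:\delta\mapsto\delta L\bmod t^N$, defined on all of $V$. Its image contains the independent elements $u^2,\dots,u^k$. Our assumption therefore forces

$$T=\ker\Lambda,\qquad \operatorname{im}\Lambda=\operatorname{span}\{u^2,\dots,u^k\}.\tag{2.9}$$

We claim that

$$N+c>(k+1)a.\tag{2.10}$$

This is clear if $c=a$. If $c<a$, take $\delta H=hu^2$ and $\delta f=-\langle y(0),h\rangle u^2$. For a suitable $h$, the series $\delta L=\langle y-y(0),h\rangle u^2$ has order $2a+c$, which is not a multiple of $a$. By (2.9), $2a+c\ge N$. For $k\ge3$ this is impossible. For $\kappa=5/2$ it gives $c>a/2$, and (2.10) follows.

By (2.9), the variation $\delta^1$ given by $\delta^1f=u^{k+1}$, $\delta^1H=0$ belongs to $T$. By (2.8) and (2.10),

$$\eta:=\delta^1y(0)\ne0.$$

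Again by (2.9), $T$ contains a variation $\delta^2$ of the form

$$\delta^2H=\eta u^2,\qquad \delta^2f=-\sum_{i=2}^k\alpha_iu^i,\qquad \alpha_2=\langle y(0),\eta\rangle .$$

The matrix $D=(K_x,K_y)$ is the Hessian of $L$, and so is symmetric. Applying (2.2) to both variations gives

$$\langle(\delta^1x,\delta^1y),\delta^2K\rangle=\langle(\delta^2x,\delta^2y),\delta^1K\rangle+O(t^N).$$

The right-hand side is $O(t^N)$, since $\langle\delta^2x,\nabla u^{k+1}\rangle=O(t^{(k+1)a})$. The value of $\alpha_2$ gives $\delta^2\Psi=O(t^{a+1})$, so the left-hand side equals $\|\eta\|^2t^{2a}+O(t^{2a+1})$. As $2a<N$, this is a contradiction. ■

## 3 Hölder Stability

We return to parametric families. The next theorem is an error bound for the base system, so it also controls perturbations that do not belong to the family, such as canonical ones.

**Theorem 3.1** *In either class, a generic family has the following property. For every $\bar\sigma$, every feasible $\bar x$ and every relevant $I\subset A$, one has $e\ge0$, and there is $C$ such that*

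$$\|x-\bar x\|^{\nu^\infty}\le C\|K(\bar\sigma,x,Y)\|\tag{3.1}$$

*for all $x$ near $\bar x$ and all unit vectors $Y$. If $I$ is consistent, then for every $R$ there is $C$ such that*

$$\|x-\bar x\|^{\nu}\le C\|K(\bar\sigma,x,(1,y))\|\tag{3.2}$$

*for all $x$ near $\bar x$ and all $y$ with $\|y\|\le R$.*

*Moreover, any given family acquires this property upon adding Lebesgue almost any triple of polynomial mappings of $x$ alone, of degree at most $s+1$ for $\Phi$ (a gradient in the optimization class) and at most $s+2$ for $F$ and $G$.*

**Proof.** Let $J$ be the space of these polynomial triples, and put $q=s+1$. Let $j(\sigma,x)\in J$ be the Taylor polynomial of the data at $x$, with $\sigma$ fixed. Replacing the data by $j(\bar\sigma,\bar x)$ changes $K$ by $O(\|x-\bar x\|^{s+2})$, uniformly for bounded $Y$. Since the entries of Table 1 do not exceed $s+1$, the validity of (3.1) and (3.2) depends only on $j(\bar\sigma,\bar x)$.

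Fix $I\subset A\subset\{1,\dots,m\}$, the rank of $H_x(0)$, and whether $I$ is consistent, in such a way that $I$ is relevant. Consider the stratum of $J$ defined by these choices and by $F(0)=0$, $G_A(0)=0$. The equations contribute $p+|A\setminus I|$ to its codimension, the rank condition contributes $rd$, and consistency contributes $d$. Since $p+d=n+r$, the codimension is $n+s-e$ in both cases of (1.3).

If $e<0$, declare the whole stratum exceptional. Otherwise, declare exceptional the semialgebraic subset where one of the asserted estimates fails. We check that this subset has codimension at least $e+1$ for each fixed value of $(\varphi,B)=(\Phi(0),H_x(0))$.

- If $d=0$, it is empty, because $B$ is injective.
- If $r=0<d$, apply Theorem 2.1 (iii) with $k=e+1$.
- For $\nu$ in the optimization class with $0<r<d$ and $e\ge1$, apply Theorem 2.1 (iv).
- Every remaining entry has the form $k=2+\lfloor e/\gamma\rfloor$, where $\gamma=\max\{1,r-d+2\}$ for $\nu$ and $\gamma=\max\{1,r-d+1\}$ for $\nu^\infty$. Since $r-d=p-n$, parts (i) and (ii) give codimension at least $(k-1)\gamma\ge e+1$.

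Thus the union of the finitely many exceptional sets has codimension at least $n+s+1$ in $J$. Being semialgebraic, so does its closure $Z$.

The families for which $j$ avoids $Z$ form an open set, because $Z$ is closed. This set is dense by Thom's transversality theorem [4], applied to a stratification of $Z$.

Finally, if adding $P\in J$ makes $j$ meet $Z$ at $(\sigma,x)$, then $P(\cdot)=(z-j(\sigma,x))(\cdot-x)$ for some $z\in Z$. Such $P$ lie in a smooth image of $\mathbf R^s\times\mathbf R^n\times Z$. The dimension of this product is less than $\dim J$, so the image has measure zero. ■

**Corollary 3.1** *Suppose that the family has the property stated in Theorem 3.1.*

*(a) Let $\bar x$ be feasible for $\bar\sigma$. Solutions of (1.1) with active set $I$ and with $(\sigma,x)$ near $(\bar\sigma,\bar x)$ satisfy*

$$\|x-\bar x\|=O(\|\sigma-\bar\sigma\|^{1/\nu^\infty}),$$

*regardless of the size of their multipliers. In particular, the exponent $1/(s+1)$ is always valid. If the multipliers stay in a fixed bounded set, $\nu^\infty$ can be replaced by $\nu$.*

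*(b) Let $(\bar x,\bar\lambda,\bar\mu)$ solve (1.1) for $\sigma=\bar\sigma$, and let $\bar\nu$ be the maximum of $\nu$ over $A_+\subset I\subset A$. Put*

$$\rho(x,\lambda,\mu)=\|\Phi+F_x^{\rm T}\lambda+G_x^{\rm T}\mu\|+\|F\|+\|\min\{\mu,-G\}\|,$$

*with the data evaluated at $(\bar\sigma,x)$. Then, near $(\bar x,\bar\lambda,\bar\mu)$,*

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\rho(x,\lambda,\mu)^{1/\bar\nu}),$$

*and nearby perturbed solutions satisfy (1.2) with exponent $1/\bar\nu$.*

**Proof.** If $K(\sigma,x,Y)=0$ and $Y$ is bounded, then $K(\bar\sigma,x,Y)=O(\|\sigma-\bar\sigma\|)$. Hence (a) follows from (3.1) and (3.2).

For (b), put $I=\{i\mid\mu_i>-G_i(\bar\sigma,x)\}$. Near the base solution we have $A_+\subset I\subset A$, so $I$ is consistent, and $K(\bar\sigma,x,(1,\lambda,\mu_I))=O(\rho)$. Thus (3.2) gives the primal estimate. As in [6, Theorem 2.3], Hoffman's lemma gives $\operatorname{dist}((\lambda,\mu),\mathcal M)=O(\rho+\|x-\bar x\|)$. Finally, $\rho=O(\|\sigma-\bar\sigma\|)$ at perturbed solutions. ■

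**Remark 3.1** For $s=0$, the inequality $e\ge0$ forces linear independence of the active gradients and strict complementarity, and $\nu=1$, in agreement with [12]. For $s=1$, the entry $2$ occurs for $r=0$, and for $r=1$ with $I$ inconsistent. These correspond to Types 3 and 4 of [9].

For general $s$, linear dependence of the active gradients implies $\bar\nu\le s$. Thus the value $s+1$ is never needed near a nonunique multiplier of a generic family: producing the dependence uses up some of the parameters.

## 4 Sharpness

The estimates above do not assert that perturbed solutions exist. We now show that solutions moving at the stated rates do occur within the family itself, and that small changes of the family cannot remove them.

**Theorem 4.1** *Fix a class, dimensions $n,l,m$ and $s\ge1$, a set $A\subset\{1,\dots,m\}$, and integers $r\ge0$, $d\ge1$ with $l+|A|-r=n-d\ge0$. Prescribe whether $I=A$ is consistent, with $r\ge1$ if it is not, and assume that $e\ge0$. Let $\kappa$ be $\nu^\infty$ or, in the consistent case, $\nu$.*

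*Then there is a nonempty open set of families, each having a feasible point $(\bar\sigma,\bar x)$ of the prescribed type and solutions $(x^j,\lambda^j,\mu^j)$ of (1.1) for $\sigma=\sigma^j$, with active set $A$, such that*

$$x^j\to\bar x,\qquad x^j\ne\bar x,\qquad \|\sigma^j-\bar\sigma\|=O(\|x^j-\bar x\|^\kappa).\tag{4.1}$$

*For the choice $\kappa=\nu$, the multipliers converge to a strictly complementary multiplier associated with $\bar x$.*

**Proof.** Note that $\kappa\ge2$. We first consider $r$ equality constraints in $d$ variables.

*Step 1: models.* We choose model data $(\Phi,H)$ satisfying

$$H(0)=0,\qquad H_x(0)=0,\qquad\text{and, in the consistent case, }\ \Phi(0)=0.\tag{4.2}$$

We then impose at most $e$ further scalar conditions, depending smoothly on a finite jet of the data. We show that all data close to the model and satisfying these conditions and (4.2) admit points with

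$$x\to0,\quad x\ne0,\quad Y\to\bar Y\ne0,\quad y_0>0,\quad K(x,Y)=O(\|x\|^\kappa).\tag{4.3}$$

The limit $\bar Y$ will be close to its value for the model, and $y_0=1$ when we deal with $\nu$.

Write $x=(t,z,w)$, and let $\Psi^t,\Psi^z,\Psi^w$ be the corresponding blocks of $\Psi$. Under (4.2), the functions $H/t^2$ and $H_x/t$ are smooth in $(t,z/t,w/t)$. So is $\Phi/t$ in the consistent case.

**Model I: $\kappa=\nu$, $0\le r<d$.** Let $z\in\mathbf R^r$ and $w\in\mathbf R^{d-r-1}$, and take

$$H=tz,\qquad \Phi=(t^{e+1}+\vartheta z_1,\ z,\ w).$$

Here $\vartheta=1$ in the variational class with $r,e\ge1$, and $\vartheta=0$ otherwise. For $\beta\in[-2,2]$, consider the system

$$H/t^2=(\beta,0,\dots,0),\qquad \Psi^z/t=0,\qquad \Psi^w/t=0,$$

omitting $\beta$ if $r=0$. For the model, this is a nonsingular linear system in $(z/t,w/t,y)$. For nearby data it therefore has a solution depending smoothly on $(t,\beta)$ for small $t$. Let $\psi(t,\beta)$ be the value of $\Psi^t/t$ on this solution. For the model,

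$$\psi=t^e+\vartheta\beta-\beta^2.\tag{4.4}$$

Impose the $e$ conditions $\psi(t,0)=O(t^e)$. Since $\|K\|\le|t\psi|+t^2|\beta|$, we obtain (4.3) as follows.

- If $r=0$, or in the optimization class with $e\ge2$, take $\beta=0$. Then $K=O(t^{e+1})$.
- If $r\ge1$ and $e=0$, solve $\psi=0$ for $\beta$ near $1$. Then $K=O(t^2)$.
- If $\vartheta=1$, solve $\psi=0$ for $\beta=O(t^e)$. Then $K=O(t^{e+2})$.
- In the optimization class with $r\ge1$ and $e=1$, solve $\psi=0$ for $t=t(\beta)$. Here $t(0)=0$ and $t''(0)$ is close to $2$, so $\beta^2=O(|t|)$. Then $K=O(|t|^{5/2})$.

**Model II: $1\le d\le r$.** Let $x=(t,z)$ with $z\in\mathbf R^{d-1}$, and take

$$H=(tz,\ t^\kappa,\ 0,\dots,0).$$

When dealing with $\nu$, take $\Phi=0$. When dealing with $\nu^\infty$, take $\Phi=(t,0)$ in the consistent case and $\Phi=(1,0)$ otherwise.

For nearby data, the first $d-1$ equations of $H/t^2=0$ define a smooth curve $x(t)=(t,z(t))$ through $0$. Impose the $(r-d+1)(\kappa-2)$ conditions

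$$H_i(x(t))=O(t^\kappa),\qquad i=d,\dots,r.$$

For $\nu$, also impose the $\kappa-2$ conditions $\langle\Phi,\dot x\rangle=O(t^{\kappa-1})$. By Table 1, there are at most $e$ conditions in total.

Put $y_i=0$ for $i>d$. The equation $\langle\Psi,\dot x\rangle=0$ becomes

$$y_0\langle\Phi,\dot x\rangle+y_d\,\frac d{dt}H_d(x(t))=0,$$

where the last derivative has exact order $\kappa-1$. For $\nu$, put $y_0=1$ and solve for a smooth $y_d$. For $\nu^\infty$, put $y_d=-1$ and solve for a smooth $y_0$, which is positive for small $t>0$.

In all cases $y_0\Phi/t$ is smooth, and $\Psi^z/t=0$ is a nonsingular linear system for $y_1,\dots,y_{d-1}$. Solving it gives $\Psi=0$, and (4.3) follows.

**Model III: $\kappa=\nu^\infty=e+2$, $1\le r<d$.** Let $z\in\mathbf R^{r-1}$ and $w\in\mathbf R^{d-r}$, and take

$$H=\big(tz,\ t^\kappa/\kappa+\|w\|^2/2\big),\qquad y_r=-1.$$

In the consistent case take $\Phi=(t,0,0)$ and $y_0=\beta$. Otherwise take $\Phi=(1,0,0)$ and $y_0=t\beta$. As in Model I, solve

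$$H_i/t^2=0\ \ (i<r),\qquad \Psi^z/t=0,\qquad \Psi^w/t=0$$

for $(z/t,w/t,y_1,\dots,y_{r-1})$, and put $\psi=\Psi^t/t$. For the model, $\psi=\beta-t^e$.

Impose the $e$ conditions $\psi(t,0)=O(t^e)$. Then $\psi=0$ has a solution $\beta(t)$ of exact order $e$, positive for small $t>0$. Along it, $\Psi=0$ and $\frac d{dt}H_r=y_0\langle\Phi,\dot x\rangle=O(t^{\kappa-1})$. This gives (4.3).

*Step 2: persistence.* For arbitrary data near a model, let $\Gamma$ be the list of the left-hand sides of (4.2) and of the additional conditions. The latter are evaluated after deleting from the data the Taylor terms named in (4.2). By (1.3), $\Gamma$ has at most $s+d$ components.

As a function of the jet, $\Gamma$ is a submersion at the model. Indeed, the entries in (4.2) are free coordinates. The additional conditions are varied independently by adding gradients of powers of $t$ to $\Phi$ in Models I and II, powers of $t$ to $H_d,\dots,H_r$ in Model II, and powers of $t$ to $H_r$ in Model III.

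The derivative of $\Gamma$ under translations of the model is injective. To see this, let $v=(v_t,v_z,v_w)$ be in its kernel. Then $H_{xx}(0)[v,\cdot]=0$ and, in the consistent case, $\Phi_x(0)v=0$. These equations give $v_w=0$, and also $v_t=0$, $v_z=0$ if $z$ is present. If $z$ is absent, a shift of $t$ changes at a nonzero rate the coefficient just below $t^{e+1}$ in $\Phi$ (Model I), or just below $t^\kappa$ in $H$ (Models II and III). Up to a nonzero factor, this coefficient is a component of $\Gamma$. Hence $v=0$.

We can therefore add to the model a combination $\sum_{i=1}^s\sigma_iP_i$ of polynomial data of the given class so that

$$(\sigma,x)\mapsto\Gamma(\text{data for $\sigma$, translated to $x$})$$

is a submersion at $(0,0)$. For every family close to this one, with sufficiently many derivatives on a fixed neighborhood of the origin, the corresponding map has a zero $(\bar\sigma,\bar x)$ near $(0,0)$ at which it is a submersion. Step 1 applies at this point.

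In particular, $(\sigma,x)\mapsto(H,H_x)$ is a submersion there, and so is $(\sigma,x)\mapsto(\Phi,H,H_x)$ in the consistent case. Since $\bar Y\ne0$, with $\bar y\ne0$ in the inconsistent case, $K(\cdot,\cdot,\bar Y)$ is a submersion as well.

By the implicit function theorem, each point $(\bar\sigma,x)$ supplied by (4.3) can be moved by $O(\|x-\bar x\|^\kappa)$ to an exact zero of $K(\cdot,\cdot,Y)$, with the same $Y$. As $\kappa>1$, this gives (4.1), with multipliers $y/y_0$.

*Step 3: general dimensions and inequalities.* Append $n-d$ variables $x'$ and the constraints $x'=0$, extending $\Phi$ by zero. In any nearby family, these constraints determine $x'$ as a small smooth function of the parameter and the other variables. Restrict the remaining constraints and the one-form $\langle\Phi,dx\rangle$ to its graph. The result is a family of the same class, close to that of Step 2. Its zeros of $K$ lift to the full system, with uniquely determined small multipliers for the appended constraints. The numbers $r,d$ and consistency are preserved.

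Replacing $\Phi$ by $\Phi-H_x^{\rm T}h$ changes $y$ to $y+y_0h$. Replacing $H$ by $QH$, with $Q$ invertible, changes $y$ to $Q^{-\rm T}y$. Both operations preserve the class and the type. Since $\bar Y\ne0$, a fixed operation of one of these kinds makes every component of $\bar y$ positive, for the model and hence for nearby families. We may then regard $|A|$ of the constraints as inequalities. Adding $m-|A|$ inactive inequalities completes the proof. ■

**Remark 4.1** The open set in Theorem 4.1 meets every dense set of families, so no other choice of the generic set improves Table 1 for $I=A$. Maximizing over dimensions and over $r\ge1$, we find the worst generic value of $\nu$ at a strictly complementary nonunique multiplier. For $s\ge1$ it equals

$$\max\{s-2,\ 1+\lfloor s/2\rfloor\}\quad\text{in the optimization class,}$$

$$\max\{s-1,\ 1+\lfloor s/2\rfloor\}\quad\text{in the variational class.}$$

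Hence the square-root estimate studied in [6] holds generically at all such multipliers, in all dimensions, if and only if $s\le3$.

**Remark 4.2** Table 1 gives worst cases, and an individual solution may behave better. We do not claim that $\bar\nu$ is sharp when strict complementarity fails. Families with built-in degeneracy, such as repeated constraints, need not have the property of Theorem 3.1.

We conclude with three examples, all with $\bar\sigma=0$ and $\bar x=0$. The first illustrates the difference between the two classes, which comes from the linear term in (4.4).

**Example 4.1** Let $s=4$, $n=2$, $l=1$, $m=0$, and

$$f=x_1^3/3+x_2^2/2+\sigma_2x_1+\sigma_3x_2+\sigma_4x_1^2,\qquad F=x_1x_2-\sigma_1.$$

Then $\mathcal M=\mathbf R$, $r=1$, $d=2$ and $e=1$. For $\sigma_2=\sigma_3=\sigma_4=0$ there are solutions

$$x=(\lambda^2,-\lambda^3),\qquad \sigma_1=-\lambda^5.$$

They realize $\nu=5/2$, the only noninteger value in Table 1. Now add $x_2$ to the first component of $\Phi=\nabla_x f$, which destroys the symmetry. The solutions become

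$$x_1=\lambda+\lambda^2,\qquad x_2=-\lambda x_1,\qquad \sigma_1=-\lambda x_1^2,$$

and they realize the variational value $\nu=3$.

**Example 4.2** Let $s=4$, and minimize $x_2+\sigma_1x_1+\sigma_2x_1^2$ subject to

$$\pm(x_1^3+\sigma_3x_1-\sigma_4)\le x_2.$$

The origin is the unique global minimizer of the base problem, and it satisfies the Mangasarian–Fromovitz constraint qualification. Here $r=d=1$, $e=2$ and $\nu=3$. For $\sigma=(0,0,0,\sigma_4)$, the minimizer is $(\sigma_4^{1/3},0)$, with multiplier $(1/2,1/2)$.

**Example 4.3** Let $s=3$, $n=l=1$, $m=0$, $f=x^2/2+\sigma_3x$, and $F=x^3+\sigma_2x-\sigma_1$. Here $r=d=e=1$, so $\nu=2$ and $\nu^\infty=3$. For $\sigma=(\sigma_1,0,0)\ne0$, the solution is $x=\sigma_1^{1/3}$, $\lambda=-1/(3x)$. Thus the restriction to bounded multipliers in (3.2) cannot be dropped.
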